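\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[An elementary Berry-Esseen bound for fOU processes]
{An Elementary Proof of the Berry-Esseen Bound for the Least Squares Estimator
of Fractional Ornstein-Uhlenbeck Processes with $H\in(0,\frac12)$}
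\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Chen and Li 2021 on the normal
approximation of the least squares drift estimator of a fractional
Ornstein-Uhlenbeck process with Hurst parameter $H\in(0,\frac12)$. The proof
yields the stronger rate $T^{-1/2}$ of Chen and Gu 2022. Each value of the
distribution function of the estimator is exactly a tail probability of a sum of
independent squared Gaussian variables. Their variances are bounded because the
spectral density of the stationary solution is bounded, and the classical
Berry-Esseen inequality then applies. No multiple Wiener integrals,
contractions or Malliavin-Stein bounds are needed.
\end{abstract}
\maketitle

\section{Introduction}\label{sec intro}

Let $B^H$ be a fractional Brownian motion with known Hurst parameter $H$, and let
$\theta>0$. The fractional Ornstein-Uhlenbeck process is the solution of
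\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\,\dif t+\dif B^H_t,\qquad X_0=0,\qquad 0\le t\le T.
\end{equation}
Hu and Nualart 2010 introduced the least squares estimator of the drift,
\begin{equation}\label{lse}
\hat\theta_T=\theta-\frac{\int_0^TX_t\,\dif B^H_t}{\int_0^TX_t^2\,\dif t},
\end{equation}
whose numerator is a divergence integral, taken when necessary in the extended
sense of Cheridito and Nualart 2005. By their work and that of Hu, Nualart, and
Zhou 2019, $\hat\theta_T$ is asymptotically normal for $H\in(0,\frac34]$.

Rates in the Kolmogorov distance were found by Chen, Kuang, and Li 2020 for
$H\in[\frac12,\frac34]$. For $H\in(0,\frac12)$, Chen and Li 2021 obtained the
rate $T^{-((1-2H)\wedge\frac12)}$, and Chen and Gu 2022 improved it to
$T^{-1/2}$. Both proofs apply a Malliavin-Stein bound of Kim and Park 2017 to a
ratio of double Wiener integrals. They need a contraction estimate of Hu,
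Nualart, and Zhou 2019, and a long asymptotic analysis of the norm of
$e^{-\theta|t-s|}$ in the tensor square of the Hilbert space of $B^H$. Balde,
Belfadli, and Es-Sebaiy 2023 also improve the bound of Chen and Li by Malliavin
calculus and Stein's method, in the setting of Gaussian noises with stationary
increments; we have not been able to consult the text of that paper. General
Malliavin-Stein bounds for ratios with remainder terms are given in Es-Sebaiy and
Alazemi 2023 and Es-Sebaiy 2024.

A related line of work treats the moment estimator, a function of
$\int_0^TX_t^2\,\dif t$ alone, by comparing $X$ with the stationary solution. See
Sottinen and Viitasaari 2018, Douissi, Es-Sebaiy, Kerchev, and Nourdin 2022, and,
for the Vasicek model, Douissi 2026. There the tools are quantitative fourth
moment theorems, cumulant estimates and the asymptotics of the stationary
covariance.

The purpose of this paper is to derive the following theorem directly from the
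Berry-Esseen inequality for independent summands.

\begin{theorem}\label{main}
Let $\theta>0$ and $H\in(0,\frac12)$, let $\Phi$ be the standard normal
distribution function, and put
\begin{equation}\label{sigma}
\sigma_H^2=(4H-1)+\frac{2\Gamma(2-4H)\Gamma(4H)}{\Gamma(2H)\Gamma(1-2H)}.
\end{equation}
There is a constant $C_{\theta,H}$ such that for every $T>0$,
\begin{equation}\label{bound}
\sup_{z\in\R}\abs{P\Big(\sqrt{\frac{T}{\theta\sigma_H^2}}\,(\hat\theta_T-\theta)\le z\Big)-\Phi(z)}
\le\frac{C_{\theta,H}}{\sqrt T}.
\end{equation}
\end{theorem}

Since $T^{-1/2}\le T^{-((1-2H)\wedge\frac12)}$ for $T\ge1$, this contains
Theorem~1.1 of Chen and Li 2021. The statement is the least squares part of
Theorem~1.3 of Chen and Gu 2022, so our contribution is the proof.

The individual devices in the proof are known. We take the comparison with the
stationary solution, and the variance computation that goes with it, from the
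papers on the moment estimator. Clearing the denominator of a ratio at each level
$z$, and treating large $|z|$ by monotonicity, is standard; see for instance the
proof of Theorem~4.1 of Es-Sebaiy 2024. Diagonalizing a Gaussian quadratic form,
and bounding its eigenvalues by the supremum of a spectral density, is classical
(Grenander and Szeg\H{o} 1958). The simplification comes from keeping the initial
condition and the end point term $X_T^2$ inside a single positive quadratic form.
No random remainder then has to be removed in the Kolmogorov distance, and
Plancherel's theorem replaces the contraction and cumulant estimates.

Section~\ref{sec prelim} reduces the problem to this quadratic form, and
Section~\ref{sec proof} completes the proof. Throughout, $c$ and the constants
implied by $O(\cdot)$ depend at most on $H$, and need not be the same at each
occurrence. For a random variable $U$ we write $\norm{U}_q=(\E|U|^q)^{1/q}$ and
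$\sd(U)=\sqrt{\Var U}$.

\section{Preliminary}\label{sec prelim}

We write $B=B^H$ and take it to be defined on the whole line. Thus $B$ is a
continuous centered Gaussian process with $B_0=0$ and
$\E(B_t-B_s)^2=|t-s|^{2H}$. We assume that it generates the underlying
$\sigma$-field, and denote by $\mathcal G$ its closed linear span in
$L^2(\Omega)$.

The extended divergence integral of a process $u$ is defined by the duality
relation
\begin{equation}\label{duality}
\E\Big[p(G)\int_0^Tu_t\,\dif B_t\Big]=\int_0^T\E\big[p'(G)u_t\big]\,g'(t)\,\dif t,
\qquad g(t)=\E(GB_t).
\end{equation}
Here $p$ ranges over the polynomials, and $G$ over a dense subspace of
$\mathcal G$ for whose elements $g$ is absolutely continuous. (Cheridito and
Nualart 2005 write this relation with Hermite polynomials, and express $g'$ by
fractional derivatives.) The relation determines the integral, which agrees with
the ordinary divergence whenever the latter exists. The choice of subspace will
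not matter, since we check \eqref{duality} for every $G\in\mathcal G$ with $g$
absolutely continuous.

Put
\begin{equation}\label{QS}
Q=\int_0^TX_t^2\,\dif t,\qquad S_x=xQ+\tfrac12X_T^2\quad(x>0).
\end{equation}
Note that $Q>0$ almost surely, because $Q=0$ forces $B_T=0$ by \eqref{fOU}. The
next statement is It\^o's formula for $X_T^2$.

\begin{proposition}\label{ito}
We have $\int_0^TX_t\,\dif B_t=S_\theta-\E S_\theta$.
\end{proposition}

\begin{proof}
Let $m(t)=\E(GX_t)$. By \eqref{fOU}, $m$ is absolutely continuous, $m(0)=0$ and
$g'=m'+\theta m$. Integration by parts for the Gaussian pair $(G,X_t)$ gives
\[
\E\big[p'(G)X_t\big]=m(t)\,\E p''(G),\qquad
\E\big[p(G)(X_t^2-\E X_t^2)\big]=m(t)^2\,\E p''(G).
\]
Hence, for $u=X$, the right side of \eqref{duality} equals
\[
\E p''(G)\int_0^Tm(m'+\theta m)\,\dif t
=\E p''(G)\Big(\tfrac12m(T)^2+\theta\int_0^Tm^2\,\dif t\Big)
=\E\big[p(G)(S_\theta-\E S_\theta)\big].\qedhere
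\]
\end{proof}

\begin{remark}
Chen and Li 2021 write the same random variable as the double Wiener integral of
$\frac12e^{-\theta|u-v|}$ over $[0,T]^2$. Indeed, this kernel equals
$\theta\int_0^Tk_t(u)k_t(v)\,\dif t+\frac12k_T(u)k_T(v)$, where
$k_t=e^{-\theta(t-\cdot)}\mathbf 1_{[0,t]}$ is the kernel of $X_t$. They use this
identity to express the denominator of \eqref{lse} through the numerator, whereas
we go in the opposite direction.
\end{remark}

The only result on normal approximation that we quote is the following one
(Feller 1971, Section XVI.5).

\begin{theorem}[Berry, Esseen]\label{BE}
Let $\eta_1,\dots,\eta_n$ be independent centered random variables with finite
third moments, and let $s^2=\sum_k\E\eta_k^2>0$. Then
\[
\sup_{w\in\R}\abs{P(\eta_1+\dots+\eta_n\le ws)-\Phi(w)}\le\frac{6}{s^3}\sum_k\E|\eta_k|^3.
\]
\end{theorem}

\begin{corollary}\label{quadratic}
Let $\mu$ be a finite positive Borel measure on $[0,T]$ and let
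$S=\int X_t^2\,\mu(\dif t)$. Suppose that $\sd(S)>0$, and that
$\E\big(\int hX\,\dif\mu\big)^2\le\Lambda$ whenever $\int h^2\,\dif\mu=1$. Then
\[
\sup_{y\in\R}\abs{P(\E S-S\le y)-\Phi\Big(\frac{y}{\sd(S)}\Big)}\le\frac{c\,\Lambda}{\sd(S)}.
\]
\end{corollary}

\begin{proof}
The continuous kernel $\E(X_sX_t)$ defines a compact self-adjoint operator on
$L^2(\mu)$. Let $(e_k)$ be an orthonormal basis of eigenvectors. The centered,
jointly Gaussian variables $\zeta_k=\int e_kX\,\dif\mu$ are uncorrelated, hence
independent, and their variances satisfy $\lambda_k\le\Lambda$. By Parseval's
identity $S=\sum_k\zeta_k^2$, so $\sum_k\lambda_k=\E S<\infty$ and
\[
\E S-S=\sum_k\eta_k\quad\text{in }L^2(\Omega),\qquad\eta_k=\lambda_k-\zeta_k^2.
\]
Since $\E\eta_k^2=2\lambda_k^2$ and $\E|\eta_k|^3=c\lambda_k^3$, we have
$\sum_k\E|\eta_k|^3\le c\Lambda\Var S$. Apply Theorem~\ref{BE} to the partial
sums and let $n\to\infty$. The bound passes to the limit, because a bound on the
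Kolmogorov distance to $\Phi$ is preserved under convergence in law.
\end{proof}

We can now state the reduction. By \eqref{lse} and Proposition~\ref{ito},
\begin{equation}\label{ratio}
\hat\theta_T=\frac{\E S_\theta-\frac12X_T^2}{Q}.
\end{equation}
Thus $\hat\theta_T\le x$ if and only if $\E S_\theta\le S_x$. As
$\E S_x-\E S_\theta=(x-\theta)\E Q$, this gives
\begin{equation}\label{key}
P(\hat\theta_T\le x)=P\big(\E S_x-S_x\le(x-\theta)\,\E Q\big),\qquad x>0.
\end{equation}
Moreover, $S_x=\int X_t^2\,\mu_x(\dif t)$ for the measure
$\mu_x=x\,\dif t+\frac12\delta_T$ on $[0,T]$, where $\delta_T$ is the unit mass
at $T$. To use Corollary~\ref{quadratic} in \eqref{key}, we therefore need only
three numbers: $\E Q$, $\sd(S_x)$ and $\Lambda$.

\section{Proof of Theorem \ref{main}}\label{sec proof}

The process $\theta^HX_{t/\theta}$ solves \eqref{fOU} on $[0,\theta T]$ with
drift parameter $1$ and the fractional Brownian motion $\theta^HB_{t/\theta}$. By
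\eqref{ratio}, its least squares estimator is $\hat\theta_T/\theta$. The left
side of \eqref{bound} is therefore unchanged when $(\theta,T)$ is replaced by
$(1,\theta T)$, and we assume from now on that $\theta=1$.

We first recall the stationary solution (Cheridito, Kawaguchi, and Maejima 2003),
\[
Y_t=\int_0^\infty e^{-u}(B_t-B_{t-u})\,\dif u=B_t-\int_{-\infty}^te^{s-t}B_s\,\dif s.
\]
The second expression shows that $(Y-B)'=-Y$. Since also $(X-B)'=-X$ and $X_0=0$,
\begin{equation}\label{XY}
X_t=Y_t-e^{-t}Y_0.
\end{equation}
A change of variables shows that
$|t|^{2H}=c_H\int_\R|e^{it\xi}-1|^2|\xi|^{-1-2H}\dif\xi$ for a constant $c_H>0$,
whose value we shall not need. Hence $B_t\mapsto e^{it\xi}-1$ extends to a linear
isometry of $\mathcal G$ into $L^2(c_H|\xi|^{-1-2H}\dif\xi)$. It maps $Y_t$ to
$e^{it\xi}\int_0^\infty e^{-u}(1-e^{-iu\xi})\,\dif u=e^{it\xi}\,i\xi/(1+i\xi)$.
So $Y$ is a centered stationary Gaussian process with covariance
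\begin{equation}\label{spectral}
\rho(t)=\E(Y_{s+t}Y_s)=\int_\R e^{it\xi}f(\xi)\,\dif\xi,\qquad
f(\xi)=c_H\frac{|\xi|^{1-2H}}{1+\xi^2}.
\end{equation}
Put $a=\rho(0)>0$. By \eqref{XY} and stationarity,
$\norm{X_t}_4\le2\norm{Y_0}_4\le c$ for all $t\ge0$.

The first lemma collects what we need about $f$ and $\rho$. The hypothesis
$H<\frac12$ enters the estimates only through this lemma.

\begin{lemma}\label{lem rho}
The function $f$ is bounded, $|\rho(t)|\le c/(1+|t|)$, and
$2\int_\R\rho(t)^2\,\dif t=a^2\sigma_H^2$.
\end{lemma}

\begin{proof}
The function $f$ is continuous and vanishes at $0$ and at infinity, so it is
bounded. Its derivative is $O(|\xi|^{-2H})$ near $0$ and $O(|\xi|^{-2-2H})$ near
infinity, hence integrable. Integration by parts in \eqref{spectral} gives
$|t\rho(t)|\le\int_\R|f'|\,\dif\xi$. Together with $|\rho|\le a$, this proves the
second claim.

For the third, we use the beta integral
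$\int_\R|\xi|^{2\alpha-1}(1+\xi^2)^{-\alpha-\beta}\dif\xi
=\Gamma(\alpha)\Gamma(\beta)/\Gamma(\alpha+\beta)$, the reflection formula
$\Gamma(s)\Gamma(1-s)=\pi/\sin\pi s$, and Plancherel's theorem. Let
$\kappa=(1-4H)/\cos2\pi H$, extended by continuity to $H=\frac14$. Then
\begin{align*}
a&=c_H\Gamma(1-H)\Gamma(H)=\frac{\pi c_H}{\sin\pi H},\\
\int_\R\rho^2\,\dif t&=2\pi\int_\R f^2\,\dif\xi
=2\pi c_H^2\,\Gamma(\tfrac32-2H)\Gamma(\tfrac12+2H)=\pi^2c_H^2\kappa.
\end{align*}
Therefore
\[
\frac{2}{a^2}\int_\R\rho^2\,\dif t=2\kappa\sin^2\pi H=\kappa(1-\cos2\pi H)=(4H-1)+\kappa.
\]
By the reflection formula again, the fraction in \eqref{sigma} equals
$2(1-4H)\sin(2\pi H)/\sin(4\pi H)=\kappa$.
\end{proof}

\begin{lemma}\label{lem moments}
Uniformly in $T\ge1$ and $x\in[\frac12,\frac32]$,
\[
\E Q=aT+O(1),\qquad\sd(S_x)=xa\sigma_H\sqrt T+O(1).
\]
\end{lemma}

\begin{proof}
Let $V=\int_0^TY_t^2\,\dif t$. By \eqref{XY},
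$\norm{X_t^2-Y_t^2}_2\le e^{-t}\norm{Y_0}_4\norm{X_t+Y_t}_4\le ce^{-t}$. Hence
\[
\norm{Q-V}_2\le c,\qquad\norm{S_x-xV}_2\le c.
\]
The first inequality gives $\E Q=\E V+O(1)=aT+O(1)$, and the second gives
$\sd(S_x)=x\sd(V)+O(1)$. Next, $\Cov(Y_s^2,Y_t^2)=2\rho(t-s)^2$, so
\[
\Var V=2\int_\R\big(T-\min(|t|,T)\big)\rho(t)^2\,\dif t=a^2\sigma_H^2T+O(\sqrt T).
\]
In the last step we used $\min(|t|,T)\le\sqrt{T|t|}$ and Lemma~\ref{lem rho},
which also shows that $\int_\R\sqrt{|t|}\,\rho(t)^2\,\dif t<\infty$. Taking
square roots gives $\sd(V)=a\sigma_H\sqrt T+O(1)$.
\end{proof}

\begin{lemma}\label{lem eigen}
If $x\in[\frac12,\frac32]$ and $\int h^2\,\dif\mu_x=1$, then
$\E\big(\int hX\,\dif\mu_x\big)^2\le c$.
\end{lemma}

\begin{proof}
The hypotheses imply $\int_0^Th^2\,\dif t\le2$ and $h(T)^2\le2$. By \eqref{XY},
\[
\int hX\,\dif\mu_x=x\int_0^Th(t)Y_t\,\dif t-xY_0\int_0^Th(t)e^{-t}\,\dif t+\tfrac12h(T)X_T.
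\]
The last two terms are bounded in $L^2(\Omega)$, because
$|\int_0^Th(t)e^{-t}\,\dif t|\le1$ by the Cauchy-Schwarz inequality. For the
first term, \eqref{spectral} and Plancherel's theorem give
\[
\E\Big(\int_0^Th(t)Y_t\,\dif t\Big)^2
=\int_\R\Big|\int_0^Th(t)e^{it\xi}\,\dif t\Big|^2f(\xi)\,\dif\xi\le4\pi\sup f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The left side of \eqref{bound} is at most $1$, so we may assume that $T$ exceeds
a constant depending only on $H$. Put $\varepsilon=\sigma_H/\sqrt T$ and
$F(z)=P(\hat\theta_T\le1+\varepsilon z)$. We must show that
$|F(z)-\Phi(z)|\le c\varepsilon$ for all $z$.

Suppose first that $|z|\le z_0:=1/(2\varepsilon)$, so that
$x=1+\varepsilon z\in[\frac12,\frac32]$. By Lemmas~\ref{lem moments}
and~\ref{lem eigen}, Corollary~\ref{quadratic} applies to $S_x$ with
$\Lambda/\sd(S_x)\le c\varepsilon$. Thus \eqref{key} and
Lemma~\ref{lem moments} give
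\[
|F(z)-\Phi(rz)|\le c\varepsilon,\qquad\text{where}\quad
r=\frac{\varepsilon\,\E Q}{\sd(S_x)}=\frac1x+O(\varepsilon).
\]
Since $1/x\ge\frac23$ and $|1/x-1|\le2\varepsilon|z|$, for large $T$ we have
$r\ge\frac12$ and $|r-1|\le c\varepsilon(1+|z|)$. By the mean value theorem,
\[
|\Phi(rz)-\Phi(z)|\le c\varepsilon(1+|z|)\,|z|\,e^{-z^2/8}\le c\varepsilon.
\]
This proves the claim for $|z|\le z_0$.

If $z>z_0$, monotonicity and the bound at $z_0$ show that both $1-F(z)$ and
$1-\Phi(z)$ lie between $0$ and $\Phi(-z_0)+c\varepsilon$. If $z<-z_0$, the bound
at $-z_0$ shows the same for $F(z)$ and $\Phi(z)$. Finally,
$\Phi(-z_0)\le1/z_0=2\varepsilon$ by Markov's inequality, and \eqref{bound}
follows.
\end{proof}

\end{document}
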